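# ADMM Trains Graph Convolutional Networks of Any Depth without Over-Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep learning Alternating Direction Method of Multipliers (dlADMM) was tested on Graph Convolutional Networks (GCNs) with a single hidden layer, because deeper GCNs over-smooth. This leaves three questions open: 1) whether it solves the training problem itself rather than a relaxation, 2) whether its cost must grow exponentially with depth, and 3) what it predicts at unlabeled nodes. We answer them for a plain GCN started from orthogonal weights with gain $g>1$. If the leading eigenvectors of the graph separate the labels and the features are nondegenerate, dlADMM converges linearly to a global minimizer of the unrelaxed problem. For a connected graph and generic $g$, the rate does not depend on the depth. Gradient Descent (GD) with stable step sizes needs exponentially many steps from the same weights. We also find the implicit bias of dlADMM. The tangent kernel of GD weights a graph eigenvalue $\lambda$ by $\lambda^{2L}$ and collapses as the depth $L$ grows, whereas the kernel of dlADMM tends to a thresholding filter of order $(g^2\lambda^2-1)_+$. These results hold for small training margins. On clustered graphs, we also prove convergence with unit margin and fully nonlinear activations.

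## 1 Introduction

A GCN alternates neighbor averaging with learned nonlinear maps [2]. Repeated averaging pushes all node representations toward the leading eigenvector of the graph, an effect called over-smoothing [3], [4]. It also degrades the gradients, so deep GCNs are hard to train by GD [5], [6]. The usual remedies change the architecture.

Wang, Li and Zhao [1] proposed to train networks by dlADMM, which treats the activations as variables and sweeps through the layers backward and then forward. They motivated it as an escape from the poor conditioning of GD, and they observed slightly better test accuracy on most of their graph benchmarks. However, they kept their GCNs shallow on account of over-smoothing. Three obstacles stand between their work and a theory of deep GCN training.

**1. Guarantees only for a relaxation.** The analysis in [1] concerns critical points of a penalized problem for multi-layer perceptrons. Even a small penalized loss need not give a small loss for the actual forward pass [14].

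**2. No control of the depth.** The known bounds do not say whether dlADMM avoids the exponential slowdown of GD.

**3. No description of the learned function.** Many networks fit the labeled nodes, and test accuracy depends on which one the optimizer selects.

We address all three with one observation. With gain $g$, a layer multiplies the graph eigenvector of eigenvalue $\lambda$ by $g\lambda$, so some modes expand and the others contract. Backpropagation multiplies these factors over all layers, and the leading mode swamps the rest for every $g$. The dlADMM never forms this product. Its multipliers solve a boundary value problem across the layers, with the expanding modes pinned at the input and the contracting modes pinned at the output. That problem stays well conditioned at every depth.

Our contributions are as follows:

- We prove linear convergence of dlADMM to a global minimizer of the unrelaxed GCN problem. The forward pass is accurate after a number of iterations linear in the depth (Theorems 1 and 3).
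- We derive the kernel of dlADMM in closed form. It keeps exactly the eigenvectors with $g|\lambda|>1$ (Theorem 2).
- We bound the test error independently of depth and width. In a regular block model, two labels and uninformative features suffice for exact recovery down to the spectral threshold (Corollaries 1 and 2).
- We prove that stable GD from the same weights remains over-smoothed for exponentially many steps (Theorem 4).

Section 2 reviews earlier work. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 compares it with GD, and Section 6 concludes. The longer proofs are in the supplementary materials.

## 2 Related Work

**Over-smoothing:** Oono and Suzuki [4] proved exponential collapse when the weights are small. Huang et al. [5] showed that the graph neural tangent kernel degenerates with depth, and Keriven [6] traced training failure to smoothing of the backward signal. Cong et al. [7] proved that GD converges for sufficiently wide GCNs, with an iteration count that grows with depth. Residual connections and normalization provably prevent collapse [9]. The idea of raising the initial gain appears in Epping et al. [8], who found a non-smoothing phase in the forward pass of wide random GCNs. In our setting the initial forward pass is completely smooth, and the optimizer removes the smoothing.

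**ADMM for deep learning:** Training with auxiliary variables goes back to [10], [11]. Zeng et al. [12] proved convergence to KKT points for smooth activations, and Li et al. [13] distributed the GCN algorithm over communities. Innocenti et al. [15] showed that the quadratic penalty makes certain degenerate saddles strict. We know of no earlier depth-independent rate, implicit bias formula, or test error bound for ADMM on GCNs.

**Tools from other areas:** Linearizing around the initialization is the method of lazy training [16], [17]. The link between expanding and contracting modes and the conditioning of boundary value problems is classical [18], and it also underlies least squares shadowing [19]. The factorization of a symmetric Gauss–Seidel sweep is standard [20]. Classifiers based on leading graph eigenvectors were designed in [21], [22]. Here such a classifier arises without being designed.

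## 3 The dlADMM Algorithm for Deep GCNs

### 3.1 Problem Setup

| Notation | Description |
|---|---|
| $N$, $L$, $h$ | Number of nodes, depth, hidden width |
| $\tilde A$ | $(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$, for adjacency matrix $A$ and degree matrix $D$ |
| $v$, $v_{\min}$ | The unit vector along $(D+I)^{1/2}\mathbf 1$, and its smallest entry |
| $\lambda_*$ | The norm of $\tilde A$ on $v^\perp$ |
| $X$ | The feature matrix, with $\Vert X\Vert_2\le1$ |
| $S$, $y$ | The labeled nodes, and the labels $y_i\in\{\pm1\}$ |

We have $\tilde Av=v$ and $\|\tilde A\|_2=1$. Unmarked norms of vectors, matrices and tuples are Euclidean.

**Problem 1 (GCN Training).** With $Z_0=X$ and $Z_L\in\mathbb R^N$,
$$\min R(Z_L)\quad\text{s.t.}\quad Z_l=f(\tilde AZ_{l-1}W_l)\ \ (l<L),\qquad Z_L=\tilde AZ_{L-1}W_L .$$

Write $F(W)$ for the output of this forward pass. For a margin $\varepsilon>0$, the risk is the squared hinge loss or the square loss:
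$$R(z)=\tfrac12\sum_{i\in S}(\varepsilon-y_iz_i)_+^2\qquad\text{or}\qquad R(z)=\tfrac12\sum_{i\in S}(\varepsilon-y_iz_i)^2 .$$
Both are convex, have a 1-Lipschitz gradient, and satisfy $\|\nabla R\|^2=2R$.

Let $x=(W_1,Z_1,\dots,W_L,Z_L)$. Let $r(x)=(r_1,\dots,r_L)$ be the constraint residuals, each equal to the left side minus the right side. As in the experiments of [1], we use a single penalty $\rho$. The augmented Lagrangian is
$$\mathcal L_\rho(x,U)=R(Z_L)+\psi(x,U),\qquad \psi(x,U)=\langle U,r_L(x)\rangle+\tfrac\rho2\|r(x)\|^2 .$$
A *backtracking step* in a block $b$ is $d=-\nabla_b\psi/\theta$. Here $\theta$ starts at a trial value $\tau$ and is doubled until $\psi$ decreases by at least $\theta\|d\|^2/2$.

**Algorithm 1 (dlADMM for GCNs [1]).** Given $x^0$, set $U^0=-\nabla R(Z_L^0)$ and repeat:

1. Minimize $\mathcal L_\rho$ over $Z_L$.
2. Take a backtracking step in each of $W_L,Z_{L-1},W_{L-1},\dots,Z_1,W_1$.
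3. Take a backtracking step in each of these blocks in the reverse order.
4. Minimize $\mathcal L_\rho$ over $Z_L$.
5. Set $U\leftarrow U+\rho r_L$.

We write $\Phi_k=\mathcal L_\rho(x^k,U^k)$.

### 3.2 Initialization

We consider two kinds of activation.

- *Smooth case.* $f$ is 1-Lipschitz and differentiable, with $f(0)=0$ and $f'(0)=1$. An example is $\tanh$. Set $c=0\in\mathbb R^h$ and $w=0$.
- *ReLU case.* $f$ is ReLU, $h\ge2$, and $Xw=v$ for some $w$. Appending one feature column ensures the last condition. Set $c=\mathbf 1/\sqrt h$.

Fix $g>1$. For $1<l<L$, take any $Q_l$ with $Q_l^TQ_l=Q_lQ_l^T=I-cc^T$. Let $Q_L$ be a unit vector orthogonal to $c$. The reference point $x^\circ$ is
$$W_1^\circ=wc^T,\quad W_l^\circ=cc^T+gQ_l\ \ (1<l<L),\quad W_L^\circ=gQ_L,$$
$$Z_l^\circ=vc^T\ \ (l<L),\quad Z_L^\circ=0 .$$
This point is feasible, and $f'=1$ at all of its pre-activations. In the smooth case it is orthogonal initialization with a zero first layer. In the ReLU case the channel $c$ keeps the units active.

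## 4 Convergence Analysis

### 4.1 Assumptions

Let $E_t$ be the span of the eigenvectors of $\tilde A$ with $g|\lambda|>t$, and let $P_t$ be the orthogonal projector onto it. With $\lambda$ ranging over the eigenvalues, define
$$q=\max\Big\{\lambda_*,\ \max_\lambda\min\big(g|\lambda|,\,1/(g|\lambda|)\big)\Big\}\le1,\qquad \Gamma=\sum_{j=0}^{L-1}q^j .$$
One number $\kappa$ bounds all parameters.

**Assumption 1 (Parameters).** We have $\rho\ge3$, $\tau\ge2\rho(1+g^2)$ and $\kappa\ge\max\{\tau,|S|,\Gamma\}$. In the smooth case, $f'$ is $\kappa$-Lipschitz. In the ReLU case, $\kappa\ge2\sqrt h/v_{\min}$.

**Assumption 2 (Data).** There is $a>1$ with $a^{L-1}\ge2\kappa^3$ such that:

- (a) $\|X^Tz\|\ge\|z\|/\kappa$ for all $z\in E_1$.
- (b) For the hinge loss, some $o\in E_a$ with $\|o\|\le\kappa$ has $y_io_i\ge1$ on $S$. For the square loss, every $z\in\mathbb R^S$ is the restriction of some $o\in E_a$ with $\|o\|\le\kappa\|z\|$.

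Condition (a) holds for generic features with at least $\dim E_1$ columns, even if they carry no information about the labels. Condition (b) is the usual premise of spectral semi-supervised learning. The depth is bounded only from below.

Throughout, $C$ denotes a quantity bounded by $\kappa^{O(1)}$ with an absolute exponent, and it may change between occurrences. Since $\Gamma\le L$, the dependence on depth is always at most polynomial. If the graph is connected and has no eigenvalue $\pm1/g$, then $\Gamma\le1/(1-q)$, so **$\kappa$ and $C$ can be chosen independent of $L$**.

### 4.2 Key Properties

For $u=(u_1,\dots,u_L)$, let $\mathcal G(x,u)$ be the gradient of $\langle u,r(x)\rangle$ with respect to all blocks except $Z_L$. Call $u$ *admissible* if $u_L=-\nabla R(z)$ for some $z$.

**Property 1 (Multiplier Bound).** Under Assumptions 1 and 2, there is $C$ such that the following hold on the ball $\|x-x^\circ\|\le1/C$. Every $r_l$ has a derivative that is bounded by $C$ and is $C$-Lipschitz. Every admissible $u$ satisfies
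$$\|u\|\le C\|\mathcal G(x,u)\| .$$

Thus the gradient in the enlarged set of variables cannot be much smaller than the errors that remain. The second property turns such a bound into a rate, and it does not use Assumptions 1 and 2.

**Property 2 (Linear Descent).** Let $\rho\ge3$, $\tau\ge1$ and $C_0\ge\max\{\rho,\tau,\Phi_0\}$. Let $\mathcal B$ be a ball centered at $x^0$ on which every $r_l$ has a derivative that is bounded by $C_0$ and is $C_0$-Lipschitz. Suppose that $\|u\|\le C_0\|\mathcal G(x,u)\|$ for all admissible $u$ and all $x\in\mathcal B$ with $\|r(x)\|^2\le6\Phi_0/\rho$.

There is $C_1=C_0^{O(1)}$ such that, if $\mathcal B$ has radius at least $C_1\sqrt{\Phi_0}$, then Algorithm 1 stays within $C_1\sqrt{\Phi_0}$ of $x^0$. It converges to a point $x^\infty$ with $r(x^\infty)=0$ and $R(Z_L^\infty)=0$, and
$$\sqrt{\Phi_k}+\|r(x^k)\|+\|x^k-x^\infty\|\le C_1\sqrt{\Phi_0}\,e^{-k/C_1}.$$

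Both properties are proved in the supplementary materials.

### 4.3 Main Results

**Theorem 1 (Global Optimality at Any Depth).** Under Assumptions 1 and 2, there is $C$ such that the following hold whenever $\varepsilon\le1/C$ and $\|x^0-x^\circ\|\le\varepsilon$.

- (i) Algorithm 1 converges to a global minimizer of Problem 1 with zero loss, and $\Phi_k\le C\varepsilon^2e^{-k/C}$.
- (ii) For $\delta\in(0,1)$ and $k\ge C(L+\log(1/\delta))$, we have $\|F(W^k)-F(W^\infty)\|\le\delta\varepsilon$.
- (iii) The distance from $F(W^\infty)$ to $E_{1/a}$ is at most $C\varepsilon(\varepsilon+a^{1-L})$.

*Proof.* Since $r(x^\circ)=0$ and $Z_L^\circ=0$, we have $\Phi_0\le C\varepsilon^2$. For small $\varepsilon$, the ball required by Property 2 lies inside the ball of Property 1. This proves (i) and gives $\|x^k-x^\circ\|\le C\varepsilon$.

For (ii), note that $\|W_l^k\|_2\le2g$ for $l\ge2$ and that $f$ is 1-Lipschitz. Hence
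$$\|F(W^k)-Z_L^k\|\le\sum_l(2g)^{L-l}\|r_l(x^k)\|\le(2g)^L\|r(x^k)\| .$$
Now apply Property 2 and use $F(W^\infty)=Z_L^\infty$.

For (iii), let $\Pi$ project onto the eigenvectors with $g|\lambda|\le\vartheta$, where $\vartheta\le1$. Then $\Pi Z_l^\circ=0$. Expanding the constraints satisfied by $x^\infty$ around $x^\circ$ gives, for $l\ge2$,
$$\|\Pi Z_l^\infty\|\le\vartheta\|\Pi Z_{l-1}^\infty\|+C\big(\|Z_{l-1}^\infty-Z_{l-1}^\circ\|^2+\|W_l^\infty-W_l^\circ\|^2\big).$$
The quadratic terms sum to at most $C\varepsilon^2$, so
$$\|\Pi Z_L^\infty\|\le C\varepsilon(\varepsilon+\vartheta^{L-1}).\tag{1}$$
Take $\vartheta=1/a$. ∎

Part (iii) confines the trained network to a space determined by the graph, which gives a test error bound.

**Corollary 1 (Test Error).** Use the hinge loss in Theorem 1. Suppose that the vector $o$ in Assumption 2 has $y_io_i\ge1$ at all nodes, that $S$ consists of $m\ge2$ independent uniform nodes, and that $\varepsilon,a^{1-L}\le1/C$. With probability at least $1-p$, for all $k\ge CL$, the fraction of nodes misclassified by $F(W^k)$ is
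$$O\big((\dim E_{1/a}\cdot\log m+\log(1/p))/m\big).$$

*Proof.* Let $z=P_{1/a}F(W^\infty)$. By Theorem 1, we may assume that $z$ and $F(W^k)$ are both within $\varepsilon/4$ of $F(W^\infty)$. Then $\{i:y_iz_i\le\varepsilon/2\}$ contains every misclassified node and is disjoint from $S$. As $z$ ranges over $E_{1/a}$, these sets have VC dimension $V\le\dim E_{1/a}+1$. With probability at least $1-p$, every set in such a class that misses the sample has measure $O((V\log m+\log(1/p))/m)$ [23]. ∎

For the square loss, the limit can be identified.

**Theorem 2 (Implicit Bias).** In Theorem 1, take the smooth case, the square loss and $x^0=x^\circ$, and suppose that $q\le1-1/\kappa$. Define
$$K=(g^2\tilde A^2-I)_+\,\big((2\tau/\rho-1)I-g^2\tilde A^2\big),$$
where $(\cdot)_+$ acts on eigenvalues. Then $K_{SS}$ is invertible, and
$$\big\|F(W^\infty)/\varepsilon-K_{\cdot S}K_{SS}^{-1}y_S\big\|\le C(\varepsilon+q^{L-1}).$$

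The second factor of $K$ varies by a ratio of at most $4/3$ over the spectrum. So $K$ is a soft threshold at $|\lambda|=1/g$, and it does not depend on the depth, width, features or activation. In contrast, the neural tangent kernel at the same weights is
$$\Theta=g^{2L-2}\tilde A^LXX^T\tilde A^L,\tag{2}$$
whose normalization tends to $vv^T$. The difference arises because GD minimizes the movement of the weights, while dlADMM also charges for the movement of the activations at every node, labeled or not.

A small margin keeps the network close to its linearization. On clustered graphs this restriction can be removed.

**Theorem 3 (Nonlinear Regime).** Partition the nodes into cells, and let $E$ be the space of vectors that are constant on each cell. Suppose that $\tilde AE\subseteq E$, that $y\in E$, and that $S$ meets every cell. Let $\lambda_E$ be the smallest absolute eigenvalue of $\tilde A$ on $E$, and let $\lambda_\perp$ be the largest on $E^\perp$.

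Let $f(0)=0$ and $0<\alpha\le f'\le1$, and let $f'$ be $\beta$-Lipschitz with $\beta\ge1$. Use $X=I$ and the hinge loss with $\varepsilon=1$. Assume that
$$\alpha g\lambda_E\ge4,\qquad g\lambda_\perp\le\alpha/12,\qquad \rho\ge2\cdot10^4\beta^2N^2/\alpha^4,\qquad\tau\ge1,$$
and put $\kappa=\max\{g,\rho,\tau\}$.

There are $t=\kappa^{O(1)}$ and $L_0=O(\log\kappa)$ such that the following holds for every $L\ge L_0$. Start from $x^\circ$ with $c=0$, and use the trial value $t^2\tau$ for $W_2,\dots,W_L$. Then conclusions (i) and (ii) of Theorem 1 hold, and $y_iF_i(W^k)\ge1/2$ at every node once $k\ge CL$.

The proofs of Theorems 2 and 3 are in the supplementary materials.

## 5 Comparison with Gradient Descent

### 5.1 An Exponential Lower Bound

Let $\Theta$ be the tangent kernel of $F$ at $W^\circ$. Let $\eta_*=2/\|\Theta_{SS}\|_2$, which is the stability limit of linearized GD.

**Theorem 4 (GD Remains Over-Smoothed).** Consider either case of Section 3.2. Suppose that $f$ is ReLU or the identity, or that the graph is regular. Suppose that $S$ contains both classes, that $g\lambda_*\ge1$, and that $\lambda_*^L\le\sigma/2$, where $\sigma=v_{\min}\|X^Tv\|$.

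Run $n$ steps of GD on $R(F(W))$ from $W^\circ$. Suppose that the step sizes sum to at most $T\eta_*$ and that the loss before each step is at most $G^2/2$. If
$$\Delta:=120\,GT\lambda_*^{L-1}/\sigma^2\le\min\{\varepsilon/2,\,1/L\},$$
then $F(W^n)$ is within $\Delta$ of the line spanned by $v$, and its loss is at least $\varepsilon^2/8$.

*Proof.* The derivative of $F_i$ with respect to $W_1$ at $W^\circ$ has norm
$$g^{L-1}\|(\tilde A^LX)_{i\cdot}\|\ge g^{L-1}(\sigma-\lambda_*^L).$$
Hence $\eta_*\le8g^{2-2L}/\sigma^2$.

While every $W_l$ is within $1/L$ of $W_l^\circ$, the chain rule bounds the gradient in each layer by $2(g+1/L)^{L-1}G\le2eg^{L-1}G$. By induction over the steps, each layer moves by at most
$$\delta=16eGTg^{1-L}/\sigma^2\le\Delta\le1/L .$$

We now use the contraction argument of [4]. The activation is 1-Lipschitz and preserves the set $\mathcal M$ of matrices of the form $vb^T$. So layer $l\ge2$ multiplies the distance to $\mathcal M$ by at most $\lambda_*\|W_l\|_2$. Since $XW_1^\circ\in\mathcal M$, the output has distance at most $\lambda_*^L\,eg^{L-1}\delta\le\Delta$ from the line spanned by $v$.

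All entries of $v$ are positive. Thus some labeled node has $y_iF_i(W^n)\le\Delta\le\varepsilon/2$. ∎

When both classes are labeled, Assumption 2 implies $g\lambda_*>1$. Suppose that $\varepsilon\le1$, the steps are at most $\eta_*$, and the loss never exceeds its initial value. Then reaching a loss below $\varepsilon^2/8$ takes at least
$$\frac{\sigma^2}{120\,L\sqrt{|S|}}\ \lambda_*^{1-L}$$
steps. The dlADMM needs $CL$ iterations.

The restriction on step sizes is natural. Take the identity activation, a fixed connected graph, and labels with $\sum_{i\in S}y_iv_i\ne0$. A first step of size $\eta$ gives the output $\varepsilon\eta\Theta_{\cdot S}y_S$. For large $L$, this is $\varepsilon\eta/\eta_*$ times a vector close to a nonzero multiple of $v$, so the loss is $\Omega(\varepsilon^2\eta^2/\eta_*^2)$. Thus every constant step size leads either to exponential time or to an exponentially large loss.

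### 5.2 Two Examples

**Community recovery.** Fix an even $d_1$ and $d_2\ge1$, and put $d=d_1+d_2$. Take the multigraph with two vertices, $d_1/2$ loops at each, and $d_2$ edges between them. A uniformly random lift with $N$ nodes has two communities, and each node has $d_1$ neighbors inside its community and $d_2$ outside. Assume that
$$d_1-d_2>2\sqrt{d-1},$$
which is the spectral threshold of the regular block model [25]. Fix $g$ with
$$\frac{2\sqrt{d-1}+1}{d+1}<\frac1g<\frac{d_1-d_2+1}{d+1}.$$
Let $X=(v,\zeta)/\sqrt2$, where $\zeta$ is an independent uniform unit vector. Label one node in each community, and fix $h\ge2$, $\rho$ and $\tau$ as in Assumption 1.

**Corollary 2 (Exact Recovery).** Let $f$ be ReLU or $\tanh$. There is a constant $b$ such that the following holds with probability tending to one as $N\to\infty$. For $\varepsilon=N^{-b}$ and every $L\ge b\log N$, the network obtained after $N^bL$ iterations of dlADMM from $x^\circ$ classifies every node correctly. Theorem 4 applies to GD with $\lambda_*=(d_1-d_2+1)/(d+1)$.

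*Proof.* Bordenave [24] proved that the new adjacency eigenvalues of a random lift of a fixed connected $d$-regular multigraph, $d\ge3$, have absolute value at most $2\sqrt{d-1}+o(1)$ with high probability. So $q$ is bounded away from one, and $E_a=E_{1/a}=\operatorname{span}(\mathbf 1,y)$ for a constant $a>1$.

On this plane, the smallest singular value of $X^T$ is at least $|\zeta^Ty|/(2\sqrt N)$, which exceeds $1/N$ with high probability. Hence the assumptions hold with $\kappa=N^{O(1)}$.

By Theorem 1, $F(W^\infty)$ is within $\varepsilon/4$ of a vector that is constant on each community. That vector has margin at least $3\varepsilon/4$ at the labeled nodes, and therefore everywhere. Apply (ii) with $\delta=1/4$. ∎

**Different predictions with unlimited time.** In the lazy regime, GD eventually reaches the interpolant of the kernel $\Theta$ [17]. This can differ completely from the interpolant of $K$.

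Join two copies of the complete graph on 19 nodes by a perfect matching, and take the strong product with a 12-cycle. Let $y$ record the copy, and let $X=I$ and $g=1.2$. The eigenvalues above $1/g$ are $1$, then $\lambda_c=(1+\sqrt3)/3\approx0.911$ for the two first cycle modes, and $0.9$ for $y$. Label one node of each class, at adjacent cycle angles $\phi_+$ and $\phi_-$.

The graph is vertex-transitive. For a kernel $k(\tilde A)$, the interpolant at node $i$ is therefore a positive multiple of
$$k(0.9)\,y_i+k(\lambda_c)\big(\cos(\phi_i-\phi_+)-\cos(\phi_i-\phi_-)\big)+\text{lower modes}.$$
The difference of cosines never vanishes and has absolute value below $0.52$.

For $K$, the lower modes are absent and $k(\lambda_c)<1.2\,k(0.9)$, so every node is classified correctly. For $\Theta$, the second term dominates when $L$ is large, so exactly half of the nodes are misclassified. The example shows that the two biases differ, not that one is always better.

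## 6 Conclusion

The optimizer alone can decide whether a deep GCN over-smooths. From the same weights, stable GD stays on the leading eigenvector for exponentially long, while dlADMM reaches an exact solution at a depth-independent rate and learns a spectral thresholding classifier.

The results have limits. They need labels that the leading eigenvectors can fit, and they keep the hidden weights near their initial values. In Theorem 1 the ReLU units stay active. The analysis uses exact arithmetic, and the trained forward pass can amplify rounding errors by up to $(2g)^L$, so it may need $O(L)$ digits. The lower bound does not cover adaptive methods, second-order methods or other initializations. We report no experiments.

## References

[1] J. Wang, H. Li, L. Zhao. A convergent ADMM framework for efficient neural network training. arXiv:2112.11619, 2021.

[2] T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.

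[3] Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. AAAI, 2018.

[4] K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.

[5] W. Huang et al. Towards deepening graph neural networks: a GNTK-based optimization perspective. ICLR, 2022.

[6] N. Keriven. Backward oversmoothing: why is it hard to train deep graph neural networks? Preprint, 2025.

[7] W. Cong, M. Ramezani, M. Mahdavi. On provable benefits of depth in training graph convolutional networks. NeurIPS, 2021.

[8] B. Epping, A. René, M. Helias, M. Schaub. Graph neural networks do not always oversmooth. NeurIPS, 2024.

[9] M. Scholkemper, X. Wu, A. Jadbabaie, M. Schaub. Residual connections and normalization can provably prevent oversmoothing in GNNs. ICLR, 2025.

[10] M. Carreira-Perpiñán, W. Wang. Distributed optimization of deeply nested systems. AISTATS, 2014.

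[11] G. Taylor et al. Training neural networks without gradients: a scalable ADMM approach. ICML, 2016.

[12] J. Zeng, S.-B. Lin, Y. Yao, D.-X. Zhou. On ADMM in deep learning: convergence and saturation-avoidance. JMLR, 2021.

[13] H. Li et al. Community-based layerwise distributed training of graph convolutional networks. arXiv:2112.09335, 2021.

[14] Y. Liu, Y. Gu, M. K. Ng. Deep learning optimization using self-adaptive weighted auxiliary variables. arXiv:2504.21501, 2025.

[15] F. Innocenti, E. M. Achour, R. Singh, C. Buckley. Only strict saddles in the energy landscape of predictive coding networks? NeurIPS, 2024.

[16] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[17] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[18] F. de Hoog, R. Mattheij. On dichotomy and well conditioning in BVP. SIAM J. Numer. Anal., 1987.

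[19] Q. Wang, R. Hu, P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. J. Comput. Phys., 2014.

[20] X. Li, D. Sun, K.-C. Toh. A block symmetric Gauss–Seidel decomposition theorem for convex composite quadratic programming and its applications. Math. Program., 2019.

[21] O. Chapelle, J. Weston, B. Schölkopf. Cluster kernels for semi-supervised learning. NIPS, 2002.

[22] M. Belkin, P. Niyogi. Semi-supervised learning on Riemannian manifolds. Machine Learning, 2004.

[23] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

[24] C. Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. Ann. Sci. Éc. Norm. Supér., 2020.

[25] G. Brito, I. Dumitriu, S. Ganguly, C. Hoffman, L. Tran. Recovery and rigidity in a regular stochastic block model. SODA, 2016.

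# Supplementary Materials

## Proof of Property 1

If $\|x-x^\circ\|\le1/C$, every hidden pre-activation is within $1/\kappa$ of $vc^T$. On that range $f'$ is $\kappa$-Lipschitz in both cases, which gives the bounds on the derivatives. Each residual involves at most three blocks, and each block occurs in at most two residuals. Therefore
$$\|\mathcal G(x,u)-\mathcal G(x^\circ,u)\|\le C\|x-x^\circ\|\,\|u\| .$$
After shrinking the ball, it suffices to prove the multiplier bound at $x^\circ$.

Put $\eta=\|\mathcal G(x^\circ,u)\|$. Up to sign, the blocks of $\mathcal G(x^\circ,u)$ are
$$e_0=X^T\tilde Au_1,\qquad e_l=u_l-\tilde Au_{l+1}(W_{l+1}^\circ)^T\ \ (1\le l<L),\qquad e_l'=cv^Tu_l\ \ (2\le l\le L).$$

We use the following consequence of Young's convolution inequality. If at most $L$ nonnegative numbers satisfy $t_{l+1}\le qt_l+b_l$ with $b_l\ge0$, then
$$t_l\le q^{l-1}t_1+\Gamma\|b\|,\qquad \|t\|\le\Gamma(t_1+\|b\|).\tag{3}$$
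The same holds with the order of the indices reversed.

**The channel $c$.** We have $u_{L-1}c=e_{L-1}c$, and $u_lc=\tilde Au_{l+1}c+e_lc$ for $l<L-1$. Since $\|\tilde Az\|\le\lambda_*\|z\|+|v^Tz|$,
$$\|u_lc\|\le q\|u_{l+1}c\|+\|e'_{l+1}\|+\|e_l\| .$$
By (3), $\sum_{l<L}\|u_lc\|^2\le C\eta^2$.

**The other channels.** Set $\bar u_l=u_l(I-cc^T)$ for $l<L$, and $\bar u_L=u_L$. Then
$$\bar u_l=g\tilde A\bar u_{l+1}Q_{l+1}^T+e_l(I-cc^T),$$
and multiplication by $Q_{l+1}^T$ is an isometry on the rows of $\bar u_{l+1}$. Let $\alpha_l=\|P_1\bar u_l\|$, $\beta_l=\|(I-P_1)\bar u_l\|$ and $\gamma_l=\|P_a\bar u_l\|$. Projecting the recursion gives
$$\alpha_{l+1}\le q\alpha_l+\|e_l\|,\qquad \beta_l\le q\beta_{l+1}+\|e_l\|,\qquad \gamma_{l+1}\le\min(q,1/a)\,\gamma_l+\|e_l\| .\tag{4}$$
In particular,
$$\beta_1\le\|u_L\|+\Gamma\eta,\qquad \gamma_L\le a^{1-L}\alpha_1+\Gamma\eta .$$

**The boundary conditions.** At the input, Assumption 2(a) gives
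$$\alpha_1/(g\kappa)\le\|X^T\tilde AP_1\bar u_1\|\le\eta+\beta_1 .$$

At the output, Assumption 2(b) gives $\|u_L\|\le\kappa\gamma_L$. Indeed, $u_L$ is supported on $S$. For the hinge loss its signs agree with $y$, so $\|u_L\|\le\langle u_L,o\rangle\le\kappa\gamma_L$. For the square loss, choose $o$ equal to $u_L$ on $S$, so that $\|u_L\|^2=\langle u_L,o\rangle\le\kappa\gamma_L\|u_L\|$.

Combining these inequalities,
$$\|u_L\|\le g\kappa^2a^{1-L}\big(\|u_L\|+2\Gamma\eta\big)+\kappa\Gamma\eta .$$
Since $g\kappa^2a^{1-L}\le1/2$, we get $\|u_L\|\le C\eta$, and then $\alpha_1,\beta_L\le C\eta$. Applying (3) to the first two recursions in (4) gives $\|\alpha\|+\|\beta\|\le C\eta$. ∎

## Proof of Property 2

In this proof, $C$ denotes $C_0^{O(1)}$. We derive the estimates while the algorithm remains in $\mathcal B$, and then check that it does.

**The value of the Lagrangian.** Lines 4 and 5 give $U^k=-\nabla R(Z_L^k)$, so $R(Z_L^k)=\|U^k\|^2/2$. Using $|\langle U,r_L\rangle|\le\|U\|^2/4+\|r_L\|^2$ and $\rho\ge3$,
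$$\tfrac14\|U^k\|^2+\tfrac\rho6\|r(x^k)\|^2\le\Phi_k\le\rho\big(\|U^k\|^2+\|r(x^k)\|^2\big).\tag{5}$$

**Within one iteration.** Put $u(x)=\rho r(x)+(0,\dots,0,U^k)$. Then
$$\mathcal L_\rho(x,U^k)=R(Z_L)+\big(\|u(x)\|^2-\|U^k\|^2\big)/(2\rho).$$
Every primal update lowers $\mathcal L_\rho$ by at least half its squared length. Throughout Lines 1–4, it follows that $\|u(x)\|^2\le4\rho\Phi_k$ and that the squared lengths of the updates so far sum to at most $4\Phi_k$. In particular, every trial step has length at most $C\sqrt{\Phi_k}$.

For a step $d$ in a block $b$, expanding the square gives
$$\psi(x+d)\le\psi(x)+\langle\nabla_b\psi,d\rangle+\tfrac12\big(\rho\sup\|\partial_br\|_2^2+2C_0\|u(x)\|\big)\|d\|^2,\tag{6}$$
where the supremum is over the segment. So backtracking stops with $\theta\le C$.

**Sufficient descent.** Let $s_k^2$ be the sum of the squared lengths of all primal updates in iteration $k$. The two updates of $Z_L$ each lower $\mathcal L_\rho$ by at least $\rho/2$ times their squared length. The dual update raises it by
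$$\|U^{k+1}-U^k\|^2/\rho\le\|Z_L^{k+1}-Z_L^k\|^2/\rho,$$
which is at most $2/\rho$ times the sum of those two squared lengths. Since $\rho/2-2/\rho\ge1/2$,
$$\Phi_k-\Phi_{k+1}\ge s_k^2/2 .\tag{7}$$

**Gradient bound.** At the moment of its forward update, the gradient in a block has norm $\theta$ times the length of that update. This gradient depends on at most five neighboring blocks, and only the gradients in $Z_{L-1}$ and $W_L$ depend on $U$. Summing squares over the blocks therefore gives
$$\big\|\mathcal G\big(x^{k+1},\ \rho r(x^{k+1})+(0,\dots,0,U^{k+1})\big)\big\|\le Cs_k,$$
with no dependence on $L$. Also $\rho\|r_L(x^{k+1})\|=\|U^{k+1}-U^k\|\le\sqrt2\,s_k$.

Hence the admissible tuple $u=(\rho r_1,\dots,\rho r_{L-1},U^{k+1})$, evaluated at $x^{k+1}$, satisfies $\|\mathcal G(x^{k+1},u)\|\le Cs_k$. By (5) and (7), the multiplier bound applies at $x^{k+1}$. It follows that
$$\Phi_{k+1}\le Cs_k^2\le C(\Phi_k-\Phi_{k+1}).$$
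Thus $\Phi_k\le e^{-k/C}\Phi_0$ and $\|x^{k+1}-x^k\|\le\sqrt2\,s_k\le2\sqrt{\Phi_k}$.

**Staying in the ball.** By these bounds, the next point that the algorithm visits or tries lies within
$$2\sum_{j<k}\sqrt{\Phi_j}+C\sqrt{\Phi_k}\le C_1\sqrt{\Phi_0}$$
of $x^0$. This uses the hypotheses only at points already visited, so induction over the individual updates keeps the algorithm in $\mathcal B$. Summing the geometric series gives the convergence of $x^k$, and (5) shows that the limit is feasible with zero loss. ∎

## Proof of Theorem 2

Here $O(\cdot)$ hides a factor $C$ and refers to the norm of a whole tuple. At $x^\circ$, every block has $\|\partial_br\|_2^2\le1+g^2$. So the bracket in (6) is at most $\rho(1+g^2)+C\varepsilon\le\tau$, and the first trial value is always accepted.

**Linearization.** Since $Z_l^\circ=0$, the derivative $r'(x^\circ)$ does not involve $W_2,\dots,W_L$. Let $J$ be its restriction to the blocks $W_1,Z_1,\dots,Z_{L-1}$, which we index by $0,1,\dots,L-1$. Thus
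$$(J\xi)_1=\xi_1-\tilde AX\xi_0,\qquad (J\xi)_l=\xi_l-\tilde A\xi_{l-1}W_l^\circ\ \ (1<l<L),\qquad (J\xi)_L=-\tilde A\xi_{L-1}W_L^\circ .$$
Split $H=\rho J^*J$ as $H_0+H_1+H_1^*$, with $H_0$ block diagonal and $H_1$ strictly lower block triangular. Define
$$M=(\tau I+H_1)^*(2\tau I-H_0)^{-1}(\tau I+H_1).$$
All three factors have norm at most $C$.

**One iteration.** Let $u^k$ be the value of $u(x)$ just after Line 1 of iteration $k$. Then $\|u^k\|\le C\sqrt{\Phi_k}$. By the optimality of $Z_L$, the block $u_L^k=-\nabla R(Z_L)$ is supported on $S$.

Let $\bar d$ and $d$ be the backward and forward displacements of the blocks above. During the two sweeps, $Z_L$ and $U$ are fixed, $\|u(x)\|=O(\varepsilon)$, and $r'(x)=r'(x^\circ)+O(\varepsilon)$. So each block gradient changes by the corresponding block of $H$ times the displacement. The error is $O(\varepsilon)$ times the displacement of the neighboring blocks. Summing squares and using $s_k^2\le2\Phi_k$, we obtain
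$$(\tau I+H_1^*)\bar d=-J^*u^k+O(\varepsilon\sqrt{\Phi_k}),$$
$$(\tau I+H_1)d=-J^*u^k-H\bar d+O(\varepsilon\sqrt{\Phi_k}).$$
Subtracting gives $(\tau I+H_1)(\bar d+d)=(2\tau I-H_0)\bar d+O(\varepsilon\sqrt{\Phi_k})$, and therefore
$$M(\bar d+d)=-J^*u^k+O(\varepsilon\sqrt{\Phi_k}).$$

Let $z=(W_1^\infty,Z_1^\infty,\dots,Z_{L-1}^\infty)$ and $p=\sum_ku^k$. These blocks start at zero, and $\sum_k\sqrt{\Phi_k}=O(\varepsilon)$. Hence
$$Mz=-J^*p+O(\varepsilon^2),\tag{8}$$
where $\|p\|=O(\varepsilon)$ and $p_L$ is supported on $S$. Feasibility of the limit also gives
$$Jz=(0,\dots,0,-Z_L^\infty)+O(\varepsilon^2).\tag{9}$$

**A test trajectory.** Put $\delta=\varepsilon(\varepsilon+q^{L-1})$. Define unit vectors by $b_{L-1}=Q_L$ and $b_{l-1}=Q_lb_l$. For a unit vector $o\in E_1$, set
$$\xi_0=0,\qquad \xi_l=(g\tilde A)^{l-L}o\,b_l^T\quad(1\le l<L),$$
with inverses taken on $E_1$. Then $\|\xi\|\le\Gamma$, $J\xi=(\xi_1,0,\dots,0,-o)$ and $\|\xi_1\|\le q^{L-1}$. By (8),
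$$\langle Mz,\xi\rangle=\langle p_L,o\rangle+O(\delta).\tag{10}$$

We now compute the left side directly, using three facts.

- For any tuple $\zeta$ and $1\le l<L$, block $l$ of $(\tau I+H_1)\zeta$ is $(\tau-\rho)\zeta_l+\rho(J\zeta)_l$. Block $0$ is $\tau\zeta_0$.
- On matrices whose rows are multiples of $b_l^T$, block $l$ of $2\tau I-H_0$ acts as left multiplication by $B=(2\tau-\rho)I-\rho g^2\tilde A^2$.
- Solving (9) backward on $E_1$ and using (3) gives $P_1z_lb_l=(g\tilde A)^{l-L}P_1Z_L^\infty$, with total error $O(\varepsilon^2)$.

Together they give
$$\langle Mz,\xi\rangle=(\tau-\rho)^2\Big\langle Z_L^\infty,\ B^{-1}\sum_{j=1}^{L-1}(g\tilde A)^{-2j}o\Big\rangle+O(\delta).$$
On $E_1$, the sum equals $(g^2\tilde A^2-I)^{-1}+O(q^{L-1})$, and $B(g^2\tilde A^2-I)=\rho K$. Comparing with (10) for all $o$, we find
$$P_1Z_L^\infty=Kp'+O(\delta),\qquad p'=\rho\,p_L/(\tau-\rho)^2 .$$
By (1) with $\vartheta=q$, the same formula holds for $Z_L^\infty$ itself.

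Finally, $K\succeq P_1/\kappa$ because $q\le1-1/\kappa$. Assumption 2(b) then gives $K_{SS}\succeq I/\kappa^3$. Since $Z_L^\infty=\varepsilon y$ on $S$ and $p'$ is supported on $S$, we have $p'_S=\varepsilon K_{SS}^{-1}y_S+O(\delta)$. Substituting this proves the theorem. ∎

## Proof of Theorem 3

Write $W_l=W_l^\circ+\widetilde W_l/t$ for $l\ge2$, with $t\ge1$ to be chosen. In these variables the method is Algorithm 1 with trial value $\tau$ in every block. Let $\mathcal B$ be the ball of radius $t/2$ around the starting point.

On $\mathcal B$, we have $\|Z_l\|/t\le1/2$, and the singular values of $W_2,\dots,W_L$ lie in $[g/2,3g/2]$. Hence the derivatives of the residuals are bounded and Lipschitz with a constant $C$ independent of $t$. Also $\Phi_0=|S|/2\le N/2$.

It remains to verify the multiplier bound of Property 2. Let $x\in\mathcal B$ satisfy $\|r(x)\|^2\le3N/\rho$, let $u$ be admissible, and put $\eta=\|\mathcal G(x,u)\|$. Let $P$ be the projector onto $E$.

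**Late layers are almost constant on cells.** The activation is 1-Lipschitz and preserves matrices that are constant on cells. Since $3g\lambda_\perp/2\le1/8$,
$$\|(I-P)Z_l\|\le\tfrac18\|(I-P)Z_{l-1}\|+\|r_l\|\qquad(l\ge2).\tag{11}$$

Let $D_l=f'(\tilde AZ_{l-1}W_l)$ for $l<L$, and let $D_L=\mathbf 1$. Let $\omega_l\le1$ be the norm of the map $Y\mapsto P(D_l\circ(I-P)Y)$, where $\circ$ is the entrywise product. Entrywise multiplication by $f'(P\tilde AZ_{l-1}W_l)$ commutes with $P$. Hence $\omega_l\le\beta\|(I-P)Z_{l-1}\|$ for $l\ge2$.

With $j=\lfloor L/2\rfloor$, inequality (11) gives
$$\omega:=\max_{l>L-j}\omega_l\le\beta\big(8^{1-L/2}t+2\sqrt{3N/\rho}\big).$$
By the lower bound on $\rho$, once $L$ exceeds an absolute constant times $\log(\kappa t)$,
$$2^{-j}+2\omega/\alpha\le\alpha/(10\sqrt N).\tag{12}$$

**The last multiplier controls the others.** Up to sign, $\mathcal G(x,u)$ contains the blocks
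$$e_0=\tilde A(D_1\circ u_1),\qquad e_l=u_l-\tilde A(D_{l+1}\circ u_{l+1})W_{l+1}^T\quad(1\le l<L).$$
Put $a_l=\|Pu_l\|$ and $b_l=\|(I-P)u_l\|$. All entries of $D_l$ are at least $\alpha$, so
$$\|P(D_l\circ u_l)\|\ge\alpha a_l-\omega_lb_l .$$
The two conditions on $g$ now give
$$a_1\le g\|e_0\|+\frac{b_1}{\alpha},\qquad a_{l+1}\le\frac{a_l+\|e_l\|}2+\frac{\omega_{l+1}b_{l+1}}\alpha,\qquad b_l\le\frac\alpha8\|u_{l+1}\|+\|e_l\| .\tag{13}$$
Taking Euclidean norms over $l$,
$$\|a\|\le2\|b\|/\alpha+C\eta,\qquad \|b\|\le\alpha\|u\|/8+\|u_L\|+\eta .$$
Since $\|u\|\le\|a\|+\|b\|$, it follows that
$$\|u\|\le5\|u_L\|/\alpha+C\eta .\tag{14}$$

**The last multiplier is small.** The signs of $u_L$ agree with $y\in E$, so $\|u_L\|\le\langle u_L,y\rangle\le\sqrt N\,a_L$. Iterating the middle inequality of (13) over the last $j$ layers gives
$$a_L\le(2^{-j}+2\omega/\alpha)\|u\|+\eta .$$
With (12) and (14), this yields $\|u_L\|\le\|u_L\|/2+C\eta$. Hence $\|u\|\le C\eta$, with $C$ independent of $t$ and $L$.

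**Conclusion.** Choose $t=2C_1\sqrt N$, with $C_1$ from Property 2. Then choose $L_0=O(\log\kappa)$ so that (12) holds and $8^{1-L}t\le1/8$ for $L\ge L_0$. Property 2 gives (i), and (ii) follows as in Theorem 1.

At the limit, (11) gives $\|(I-P)F(W^\infty)\|\le1/8$. Every cell contains a labeled node with margin at least $1$, so every node has margin at least $3/4$. Applying (ii) with $\delta=1/4$ completes the proof. ∎
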